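# Short Proofs of the Separations Between Generalizations of Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Molinaro showed that the crooked cross closure can be strictly smaller than the cross closure, that the 3-branch split closure can be strictly smaller than the crooked cross closure, and that for each $t$ the second split closure can be strictly smaller than the $t$-branch split closure. They also showed that cuts from 2-row relaxations, or from basic relaxations, need not imply all cross cuts.

We give short, self-contained proofs of all five results. Each proof names a point of the weaker closure and writes it as an explicit convex combination. The separation of crooked cross cuts from cross cuts reduces to the fact that the vertices of a triangle, together with three non-collinear interior points, cannot be covered by two lines.

## 1 Introduction

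The split cuts of Cook, Kannan and Schrijver [CKS90] can be strengthened by using several split disjunctions at once. This leads to the *$t$-branch split cuts* of Li and Richard [LR08], and to the *cross cuts* (the case $t=2$) and *crooked cross cuts* of Dash, Dey and Günlük [DDG11, DDG12]. Such families are compared through their *closures*, the sets of points of the linear relaxation that satisfy every cut in the family. For a rational polyhedron $P$, we write $tBC(P)$, $CC(P)$, $CCC(P)$ and $SC^2(P)$ for the $t$-branch split, cross, crooked cross and second split closures, and $P^I$ for the set of its mixed-integer points. Definitions are in Section 2.

Dash, Günlük and Molinaro [DGM12] proved five theorems separating these closures from one another and from the cuts given by certain relaxations. In this paper we reprove all five, keeping their numbering. Our proofs do not rely on any result from the literature.

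**Multi-branch split cuts.** The inclusions $3BC(P)\subseteq CCC(P)\subseteq CC(P)$ hold for every rational polyhedron $P$ [DDG11, DDG12]. The first two theorems show that both can be strict.

**Theorem 1.1.** *There is a rational tetrahedron $P$, with two integer variables and one continuous variable, such that $CCC(P)=\operatorname{conv}(P^I)\subsetneq CC(P)$.*

The proof in [DGM12] has three main ingredients. The first is a theorem of [DDG+14] giving a lattice-free triangle in which any two split sets leave uncovered an area bounded away from zero. The second is the theorem of [DDG11] that crooked cross cuts give the convex hull when there are two integer variables. The third is a "Height Lemma" on the intersection of infinitely many pyramids with a common base.

We keep their plan of building a pyramid over a lattice-free triangle, but need none of these ingredients. We follow only six half-integral points. A split set can remove only collinear ones, so one of the six survives any two split sets. A single formula then gives a point of the cross closure.

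Counting the half-integral points that survive a family of split sets is a known method in proof complexity. In particular, Dantchev, Galesi, Ghani and Martin [DGGM22] use the fact that the half-integral points of a split set lie in a hyperplane. We are not aware of an earlier use of this fact for Theorem 1.1.

**Theorem 1.2.** *There is a rational simplex $P$, with four variables that are all integer, such that $3BC(P)=\operatorname{conv}(P^I)\subsetneq CCC(P)$.*

**Theorem 1.3.** *For every integer $t\ge1$ there is a rational simplex $P$, with $t+2$ variables that are all integer, such that $SC^2(P)=\operatorname{conv}(P^I)\subsetneq tBC(P)$.*

In [DGM12], Theorem 1.2 is proved for a cropped cube in $\mathbb R^3$, using a lattice description of the crooked cross closure. Theorem 1.3 is proved for a different example, using a volume bound of Dash and Günlük [DG13], a perturbation, and the Height Lemma.

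We obtain both theorems from one family of simplices and a parity argument. Linear algebra modulo 2 was used in the same way by Dash and Dubey [DD21], and their Theorem 4 on the cropped cube already gives a short proof that 3-branch split cuts can be stronger than crooked cross cuts. The gain here is that parity also replaces the volume bound and the Height Lemma in Theorem 1.3. Theorem 1.2 then needs no separate example.

**Cuts from relaxations.** Every split cut can be derived from a basic relaxation [ACL05], and every cross cut from a 3-row relaxation [DDG12]. The remaining results show that, for cross cuts, neither two rows nor basic relaxations are enough.

**Theorem 1.4.** *There is a rational polyhedron $P$ in equality form containing a point that satisfies all cuts from its 2-row relaxations but is not in $CC(P)$.*

**Corollary 1.5.** *Theorem 1.4 also holds with $CCC(P)$ in place of $CC(P)$.*

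**Theorem 1.6.** *There is a rational polyhedron $K$ in inequality form containing a point that satisfies all cuts from its basic relaxations but is not in $CC(K)$.*

For these results we use the example of [DGM12]. Their proof of Theorem 1.4, the longest in their paper, builds two correcting directions from linear systems, distinguishes two cases, and ends with the Height Lemma. We replace it by the choice of one kernel vector and an average of four points. Their proof of Theorem 1.6 is already short. Ours is a variant of it, arranged so that the same point serves for both theorems.

**Organization of the paper.** Section 2 contains the definitions, and Section 3 two elementary lemmas on half-integral points. Theorem 1.1 is proved in Section 4, Theorems 1.2 and 1.3 in Section 5, and the results on relaxations in Section 6.

## 2 Preliminaries

Let $I=\mathbb Z^m\times\mathbb R^l$, let $P\subseteq\mathbb R^m\times\mathbb R^l$ be a rational polyhedron, and put $P^I=P\cap I$. We write points as $(x,y)$, with $x$ the vector of integer variables. The all-ones vector is $\mathbf 1$ and the $i$th unit vector is $e^i$.

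### 2.1 Disjunctions and Closures

For $\pi\in\mathbb Z^m$ and $\gamma\in\mathbb Z$, the *split set* $S(\pi,\gamma)$ consists of the points with $\gamma<\pi x<\gamma+1$. A *$t$-branch split disjunction* is the complement of a union of $t$ split sets. For $t=2$ it is called a *cross disjunction*.

For $\pi^1,\pi^2\in\mathbb Z^m$ and $\gamma_1,\gamma_2\in\mathbb Z$, the *crooked cross disjunction* $D^c(\pi^1,\pi^2,\gamma_1,\gamma_2)$ is the union of the four sets

$$
\begin{aligned}
D_1&=\{\pi^1x\le\gamma_1,\ (\pi^2-\pi^1)x\le\gamma_2-\gamma_1\}, & D_3&=\{\pi^1x\ge\gamma_1+1,\ \pi^2x\le\gamma_2\},\\
D_2&=\{\pi^1x\le\gamma_1,\ (\pi^2-\pi^1)x\ge\gamma_2-\gamma_1+1\}, & D_4&=\{\pi^1x\ge\gamma_1+1,\ \pi^2x\ge\gamma_2+1\}.
\end{aligned}
$$

A *cut* from a disjunction $D$ is a linear inequality valid for $P\cap D$. The *closure* for a family of disjunctions is $\bigcap_D\operatorname{conv}(P\cap D)$, where $D$ runs over the family. This defines $tBC(P)$, $CC(P)=2BC(P)$, $CCC(P)$ and $SC(P)=1BC(P)$. The definition makes sense for any convex set $P$, and we put $SC^2(P)=SC(SC(P))$. Every disjunction above contains $I$, so each closure lies between $\operatorname{conv}(P^I)$ and $P$.

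The disjunctions involve only $x$. Adding slack variables to put $P$ in equality form therefore does not affect any comparison between these closures.

### 2.2 Relaxations

Suppose $P=\{(x,y):Ax+Gy=b,\ y\ge0\}$ is in equality form. For a real matrix $M$ with $k$ rows, the set

$$P(M)=\{(x,y):MAx+MGy=Mb,\ y\ge0\}$$

is a *$k$-row relaxation* of $P$. For a polyhedron in inequality form, a *basic relaxation* is obtained by keeping a linearly independent subset of the inequalities. A *cut from a relaxation* $R$ of either kind is a linear inequality valid for $R\cap I$.

## 3 Two Lemmas on Half-integral Points

The first lemma is used in Section 4 and the second in Section 5.

**Lemma 3.1.** *Let $X\subseteq\frac12\mathbb Z^2$ consist of the vertices of a triangle and three non-collinear points in its interior. Then no two split sets in $\mathbb R^2$ cover $X$.*

*Proof.* A half-integral point of $S(\pi,\gamma)$ satisfies $\pi x=\gamma+\frac12$, and $S(0,\gamma)$ is empty. It therefore suffices to show that no two lines cover $X$. If two lines did, one of them would contain two vertices, and would thus miss the interior of the triangle. The other would have to contain all three interior points, which are not collinear. $\square$

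**Lemma 3.2.** *If $t<n$ and $\pi^1,\dots,\pi^t\in\mathbb Z^n$, then there is a nonzero $v\in\{0,1\}^n$ such that $\pi^i(v/2)\in\mathbb Z$ for all $i$.*

*Proof.* The $t$ homogeneous equations $\pi^iv=0$ in $n>t$ unknowns have a nonzero solution over the field with two elements. $\square$

## 4 Crooked Cross Cuts Versus Cross Cuts

In this section we prove Theorem 1.1. Let $I=\mathbb Z^2\times\mathbb R$, define

$$f_1(x)=3x_1+2x_2,\qquad f_2(x)=2-2x_1+x_2,\qquad f_3(x)=3-x_1-3x_2,$$

and consider the tetrahedron

$$P=\{(x,y)\in\mathbb R^2\times\mathbb R:\ 0\le y\le f_i(x)\ \text{ for } i=1,2,3\}.$$

Let $\Delta=\operatorname{conv}\{(0,0),(1,0),(0,1)\}$. The three vertices of $\Delta\times\{0\}$ belong to $P^I$.

**Lemma 4.1.** $CCC(P)=\operatorname{conv}(P^I)=\Delta\times\{0\}$.

*Proof.* On the four parts of $D^c=D^c(e^1,-e^2,0,-1)$ we have the following bounds.

| Part | Bound | Equality only at |
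|---|---|---|
| $x_1\le0,\ x_1+x_2\ge1$ | $f_3=2x_1+3(1-x_1-x_2)\le0$ | $(0,1)$ |
| $x_1\le0,\ x_1+x_2\le0$ | $f_1=x_1+2(x_1+x_2)\le0$ | $(0,0)$ |
| $x_1\ge1,\ x_2\ge1$ | $f_3<0$ | |
| $x_1\ge1,\ x_2\le0$ | $f_2=2(1-x_1)+x_2\le0$ | $(1,0)$ |

Since $0\le y\le f_i(x)$ on $P$, the set $P\cap D^c$ consists of the three vertices of $\Delta\times\{0\}$. Hence $CCC(P)\subseteq\Delta\times\{0\}\subseteq\operatorname{conv}(P^I)\subseteq CCC(P)$. $\square$

We next show that a point of positive height survives all cross cuts. Let $X$ be the set of six points $q$ below. They form the classical figure of a triangle containing a triangle of one seventh its area.

| $q$ | $(1,\frac12)$ | $(-\frac12,1)$ | $(\frac12,-\frac12)$ | $(\frac12,\frac12)$ | $(0,\frac12)$ | $(\frac12,0)$ |
|---|---|---|---|---|---|---|
| $f_1(q)$ | $4$ | $\frac12$ | $\frac12$ | $\frac52$ | $1$ | $\frac32$ |
| $f_2(q)$ | $\frac12$ | $4$ | $\frac12$ | $\frac32$ | $\frac52$ | $1$ |
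| $f_3(q)$ | $\frac12$ | $\frac12$ | $4$ | $1$ | $\frac32$ | $\frac52$ |

The first three points are the vertices of the triangle $\{x: f_1(x),f_2(x),f_3(x)\ge\frac12\}$. The last three lie in its interior and are not collinear. Thus Lemma 3.1 applies to $X$, and $X\times\{\frac12\}\subseteq P$.

**Lemma 4.2.** *The point $(\frac13,\frac13,\frac16)$ belongs to $CC(P)$.*

*Proof.* Let $D$ be a cross disjunction. By Lemma 3.1 there is $q\in X$ with $(q,\frac12)\in P\cap D$. Every point of $X$ satisfies $q_1\le1$, $q_2\le1$ and $q_1+q_2\ge0$, so $r=\frac12(\mathbf 1-q)$ lies in $\Delta$. Hence $(r,0)\in\operatorname{conv}(P^I)\subseteq\operatorname{conv}(P\cap D)$, and

$$\left(\tfrac13,\tfrac13,\tfrac16\right)=\tfrac13\left(q,\tfrac12\right)+\tfrac23\,(r,0)\in\operatorname{conv}(P\cap D).\qquad\square$$

As $CC(P)$ contains $\operatorname{conv}(P^I)$, the two lemmas give the theorem.

**Theorem 1.1 (restated).** $CCC(P)=\operatorname{conv}(P^I)\subsetneq CC(P)$.

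## 5 Multi-branch Split Cuts Versus Crooked Cross and Rank 2 Split Cuts

In this section we prove Theorems 1.2 and 1.3. For $n\ge2$, let $I=\mathbb Z^{n+1}$ and

$$P_n=\Big\{(x,z)\in\mathbb R^n\times\mathbb R:\ z\ge0,\quad x_i\ge\frac z2\ \ (i=1,\dots,n),\quad\sum_{i=1}^nx_i+\frac z2\le n\Big\}.$$

This is the simplex of Li and Richard [LR08], with its continuous variable replaced by $z/2$ and $z$ required to be an integer. Its base $F=P_n\cap\{z=0\}$ has the integral vertices $0,ne^1,\dots,ne^n$, so $F\subseteq\operatorname{conv}(P_n^I)$. The two rounds of rounding in the next proof follow [DGM12, Section 6].

**Lemma 5.1.** $nBC(P_n)=SC^2(P_n)=\operatorname{conv}(P_n^I)=F$.

*Proof.* It suffices to show that $z\le0$ is valid for both closures.

If $(x,z)\in P_n$ and $z>0$, then all $x_i$ are positive and their sum is less than $n$. So $0<x_i<1$ for some $i$. Thus $z\le0$ is an $n$-branch split cut.

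For the second split closure we use rounding: if a linear form with integer coefficients is less than an integer $\gamma+1$ on a convex set, then it is at most $\gamma$ on the split closure of that set. The constraints of $P_n$ give $(n+1)z/2\le n$, so $z<2$. Therefore

$$z-x_i\le\frac z2<1\qquad\text{and}\qquad\sum_ix_i+z\le n+\frac z2<n+1$$

on $P_n$. By rounding, $z\le x_i$ and $\sum_ix_i+z\le n$ hold on $SC(P_n)$. These inequalities give $(n+1)z\le n$, so $z<1$ on $SC(P_n)$. Rounding again gives $z\le0$ on $SC^2(P_n)$. $\square$

**Lemma 5.2.** *The point $\frac23\mathbf 1\in\mathbb R^{n+1}$ belongs to $tBC(P_n)$ for all $1\le t<n$. If $n\ge3$, it also belongs to $CCC(P_n)$.*

*Proof.* Let $D$ be a $t$-branch split disjunction defined by $\pi^1,\dots,\pi^t\in\mathbb Z^{n+1}$ with $t<n$, or a crooked cross disjunction defined by $\pi^1,\pi^2$ with $2<n$. In both cases $D$ contains every point $p$ for which all the $\pi^ip$ are integers.

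Apply Lemma 3.2 to the first $n$ coordinates of the $\pi^i$. It gives a nonzero $v\in\{0,1\}^n$ such that

$$a=\left(\mathbf 1-\tfrac v2,\ 1\right)\in D.$$

The first $n$ coordinates of $a$ are at least $\frac12$ and sum to at most $n-\frac12$, so $a\in P_n$. The integer point $(v,0)$ also lies in $P_n\cap D$. Hence

$$\tfrac23\mathbf 1=\tfrac23\,a+\tfrac13\,(v,0)\in\operatorname{conv}(P_n\cap D).\qquad\square$$

Since $\frac23\mathbf 1\notin F$, taking $n=3$ and $n=t+1$ in the two lemmas gives both theorems.

**Theorem 1.2 (restated).** $3BC(P_3)=\operatorname{conv}(P_3^I)\subsetneq CCC(P_3)$.

**Theorem 1.3 (restated).** *For every $t\ge1$, $SC^2(P_{t+1})=\operatorname{conv}(P_{t+1}^I)\subsetneq tBC(P_{t+1})$.*

## 6 Cross Cuts Versus Cuts from Relaxations

In this section we prove Theorem 1.4, Corollary 1.5 and Theorem 1.6, using the pyramid of [DGM12, Sections 7 and 8]. The integer variables are $x_1$ and $x_2$. Define

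$$\ell(x)=(x_1+x_2,\ \ 2-x_1-x_2,\ \ 1+x_1-x_2,\ \ 1-x_1+x_2).$$

At the corners $v^1=(0,0)$, $v^2=(1,1)$, $v^3=(0,1)$, $v^4=(1,0)$ of the unit square, $\ell$ takes the values $(0,2,1,1)$, $(2,0,1,1)$, $(1,1,0,2)$, $(1,1,2,0)$. In particular,

$$\ell(v^k)\ge\mathbf 1-e^k\qquad(k=1,\dots,4).\tag{1}$$

The pyramid in inequality form and in equality form is

$$
\begin{aligned}
K&=\{(x,w)\in\mathbb R^2\times\mathbb R:\ w\le\ell_k(x)\ \text{ for } k=1,\dots,4\},\\
P&=\{(x,y)\in\mathbb R^2\times\mathbb R^4:\ y\ge0,\ \ y_k-y_4=\ell_k(x)-\ell_4(x)\ \text{ for } k=1,2,3\}.
\end{aligned}
$$

The map $(x,w)\mapsto(x,\ell(x)-w\mathbf 1)$ is an affine bijection from $K$ onto $P$, under which $\sum_ky_k=4-4w$. It sends $(\frac12,\frac12,\frac14)\in K$ to

$$p^*=\left(\tfrac12,\tfrac12,\tfrac34\mathbf 1\right)\in P.$$

We first exhibit a cut that this point violates.

**Lemma 6.1.** *The inequality $w\le0$ is both a cross cut and a crooked cross cut for $K$. The same is therefore true of $\sum_ky_k\ge4$ for $P$.*

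*Proof.* The complement of $S(e^1,0)\cup S(e^2,0)$ consists of four quadrants in $x$, and $\ell_k\le0$ on the quadrant with corner $v^k$. On the parts $D_1,D_2,D_3,D_4$ of $D^c(e^1,e^2,0,0)$, the functions $\ell_1,\ell_3,\ell_4,\ell_2$, respectively, are nonpositive. In every case $w\le0$ follows. $\square$

**Lemma 6.2.** *For every real $2\times3$ matrix $M$, the point $p^*$ belongs to $\operatorname{conv}(P(M)\cap I)$.*

*Proof.* Write the equations of $P$ as $Ax+Gy=b$, and note that $G\mathbf 1=0$. The kernel of the $2\times4$ matrix $MG$ has dimension at least two, so besides $\mathbf 1$ it contains a nonconstant vector $d$. After adding a multiple of $\mathbf 1$ and scaling, we may assume that $d\in[0,1]^4$, with $d_i=0$ and $d_j=1$ for some $i\ne j$.

Then $d\le\mathbf 1-e^i$ and $\mathbf 1-d\le\mathbf 1-e^j$. By (1), the four points

$$\big(v^i,\ \ell(v^i)-d\big),\qquad\big(v^j,\ \ell(v^j)-(\mathbf 1-d)\big),\qquad\big(v^k,\ \ell(v^k)\big)\ \ \text{for } k\ne i,j$$

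all satisfy $y\ge0$. They also satisfy the equations of $P(M)$, because $d$ and $\mathbf 1-d$ lie in the kernel of $MG$. So they belong to $P(M)\cap I$. Their average is $(\frac12,\frac12,\mathbf 1-\frac14\mathbf 1)=p^*$. $\square$

**Lemma 6.3.** *For every basic relaxation $R$ of $K$, the point $(\frac12,\frac12,\frac14)$ belongs to $\operatorname{conv}(R\cap I)$.*

*Proof.* There are only three variables, so $R$ omits some inequality $w\le\ell_j(x)$. By (1), the point $(v^j,1)$ and the three points $(v^k,0)$ with $k\ne j$ belong to $R\cap I$. Their average is $(\frac12,\frac12,\frac14)$. $\square$

Combining Lemma 6.1 with Lemmas 6.2 and 6.3 gives the remaining results.

**Theorem 1.4 and Corollary 1.5 (restated).** *The point $p^*\in P$ satisfies all cuts from the 2-row relaxations of $P$, but it belongs to neither $CC(P)$ nor $CCC(P)$.*

**Theorem 1.6 (restated).** *The point $(\frac12,\frac12,\frac14)\in K$ satisfies all cuts from the basic relaxations of $K$, but it does not belong to $CC(K)$.*

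The two points correspond under the bijection between $K$ and $P$. Hence the cuts from both kinds of relaxation, even when taken together, do not imply the cross cut $w\le0$.
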